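# ℓ-diversity clustering on the line: an approximation scheme and a nearly matching SETH lower bound

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n$ points, each having one of $m$ colors, and let $\ell\ge2$. A *cluster* is a set of at least $\ell$ points no two of which share a color, and an *ℓ-diversity clustering* is a partition of $C$ into clusters. Its *cost* is the largest diameter of a cluster. The *min-max version* of the problem minimizes this cost, and the *min-sum version* minimizes the sum of the diameters. Ghinita et al. [7] allow any group $G$ in which each color occurs at most $|G|/\ell$ times. The *information-loss version* asks for a partition into such groups that minimizes $\sum_G|G|\cdot\mathrm{diam}(G)$. In data publishing a point is a record, its position is a public attribute such as age, and its color is a sensitive value. Several points may share a position.

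For the min-max version in any metric space, Li, Yi and Zhang [10] obtained ratio 2 in polynomial time, with an exponent independent of $\ell$ and $m$. On the line, Ghinita et al. [7] solved their problem exactly in $O(2^mn^{m+2})$ time. Akagi and Nakano [1] solved the min-max and min-sum versions in $O(2^m(n/m+1)^m)$ time. These bounds leave open whether the exponent has to grow at all, and if so, whether it is governed by $m$ or by $\ell$.

For the min-max version on the line and every ratio strictly between 1 and 2, we show that the best exponent is $\ell-O(1)$, assuming the Strong Exponential Time Hypothesis (SETH).

- For fixed $\ell$ and $\varepsilon>0$, and any number of colors, a $(1+\varepsilon)$-approximation can be found in $O(n^\ell\log^cn)$ time, where $c$ depends on $\ell$ and $\varepsilon$ (Theorem 1).
- Under SETH, for fixed $m>\ell\ge12$ and $\delta>0$, no ratio below 2 can be achieved in $O(n^{\ell-10-\delta})$ time. The same bound holds for solving the other two versions exactly (Theorem 2).

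For $m=\ell+1$ the second result excludes $O(n^{m-11-\delta})$ time. Thus under SETH the exponents in [1] and [7], as functions of $m$, are optimal up to an additive constant. We also show that all three versions are W[1]-hard on the line with parameter $m$.

Our algorithm starts from the dynamic program of [1], whose subproblems take some leftmost points of each color. We show that $O(n^\ell)$ of these subproblems suffice, and we process the transitions between them in batches. Our lower bound stores blocks of Boolean variables in integers and reads their bits one by one. This idea appears in the lower bounds for integer programming of Fomin et al. [6] and Briański et al. [3]. The new part is to make clusters on the line store the integers and compute with them, using only one color per integer and eleven more.

Section 2 gives the algorithm, Section 3 proves the lower bound, and Section 4 concludes.

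## 2 Our algorithm

A cluster is *large* if it has more than $\ell$ points. The first lemma is essentially Lemma 4 of [10].

**Lemma 1.** A nonempty set $G$ has an ℓ-diversity clustering iff each color occurs at most $|G|/\ell$ times in $G$. In that case it has one with fewer than $\ell$ large clusters and at most $2\ell-1$ points in each cluster.

**Proof.** A clustering has at most $|G|/\ell$ clusters, so the condition is necessary. Conversely, sort $G$ by color and deal the points cyclically into $\lfloor|G|/\ell\rfloor$ sets. Each set receives at least $\ell$ points of distinct colors, and the total excess is less than $\ell$. □

We first solve a decision problem. All positions are integers, $D\ge1$ is an integer, and we look for a *D-clustering*, that is, an ℓ-diversity clustering of cost at most $D$. In this section $\ell$ and $D$ are constants and $m$ is arbitrary. An arithmetic operation counts as one step. We split the input at every gap longer than $D$, so we may assume that there is no such gap. Set

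$$q=\ell(D+1),\qquad \lambda=2\ell q,\qquad \Lambda=(2D+1)\lambda .$$

Number the points $c_1,\dots,c_n$ from left to right, breaking ties arbitrarily, and write $[\theta]=\{c_1,\dots,c_\theta\}$. A set $P\subseteq C$ is *left-closed* if it contains an initial segment of each color class. A *window* is an interval $[t,t+D]$ with $t$ an integer.

Suppose that a $D$-clustering exists. Assign each cluster to a window containing it. For each window, merge its clusters and split the union again by Lemma 1. List the resulting clusters as $\mathcal C_1,\mathcal C_2,\dots$ so that their windows $W_1,W_2,\dots$ are in left-to-right order. Among all clusterings with these sizes $|\mathcal C_i|$ and with each $\mathcal C_i$ inside $W_i$, choose one that maximizes

$$\Phi=\sum_i\ \sum_{c_r\in\mathcal C_i} i\cdot r .$$

Let $P_i=\mathcal C_1\cup\dots\cup\mathcal C_i$.

Let $I(\theta)$ be the set of indices $i$ such that $W_i$ contains the position of $c_\theta$. It is a nonempty interval. The clusters before it are contained in $[\theta]$, and those after it are disjoint from $[\theta]$. So for $i\in I(\theta)$ the symmetric difference $P_i\triangle[\theta]$ is covered by the clusters of $I(\theta)$, and it lies within distance $D$ of $c_\theta$. Only $D+1$ different windows contain $c_\theta$. Hence fewer than $q$ clusters of $I(\theta)$ are large, and they have fewer than $\lambda$ points in total.

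Part (a) below is the monotonicity lemma of [1]. Part (b) is the key to our algorithm.

**Lemma 2.** (a) Each $P_i$ is left-closed. (b) Every nonempty $I\subseteq I(\theta)$ contains an index $i$ with the following property: each point of $P_i\triangle[\theta]$ that belongs to a cluster of $I$ has a color occurring in $\mathcal C_i$.

**Proof.** (a) Suppose that $c_r\in\mathcal C_i$ and $c_{r'}\in\mathcal C_{i'}$ have the same color, with $r<r'$ and $i'<i$. Both points lie in $W_i\cap W_{i'}$, and exchanging them increases $\Phi$. This is impossible.

(b) Suppose not. Then each $i\in I$ has an index $\pi(i)\in I$ and a point $c_{r(i)}\in\mathcal C_{\pi(i)}\cap(P_i\triangle[\theta])$ whose color is absent from $\mathcal C_i$. Either $\pi(i)<i$ and $r(i)>\theta$, or $\pi(i)>i$ and $r(i)\le\theta$. In the first case $c_{r(i)}$ lies between $c_\theta$ and the right end of $W_{\pi(i)}$, so it lies in $W_i$. The second case is symmetric.

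Take a cycle of $\pi$, and move $c_{r(i)}$ to $\mathcal C_i$ for every $i$ on the cycle. Each of these clusters loses one point and gains one point of a new color, so we again have a clustering with the same sizes and windows. Since $\sum(i-\pi(i))=0$ over the cycle, $\Phi$ changes by

$$\sum (i-\pi(i))\,r(i)=\sum(i-\pi(i))\left(r(i)-\theta-\tfrac12\right).$$

Every term on the right is positive, which contradicts the maximality of $\Phi$. □

For an occupied position $z$, let $N(z)$ be the set of points in $[z-2D,z+2D]$. We define a family $S(z)$ of subproblems, which depends only on the input.

*Case 1: at most $\Lambda$ colors occur in $[z-D,z+D]$.* Fix a point $c_\theta$ at $z$. Then $S(z)$ consists of the left-closed sets $P$ such that $P\triangle[\theta]$ lies in $[z-D,z+D]$ and, apart from the points of at most $\ell$ colors, has at most $\lambda$ points.

*Case 2: more colors occur.* Then some position in $[z-D,z+D]$ has more than $2\ell q$ colors. Scan its points in order, and cut whenever $2\ell$ colors have been seen since the last cut. This gives points $c_{\theta_1},\dots,c_{\theta_q}$ at that position such that each $[\theta_{r+1}]\setminus[\theta_r]$ has $2\ell$ colors. Then $S(z)$ consists of the left-closed sets $P$ such that, for some $r$, the set $P\triangle[\theta_r]$ is contained in $N(z)$ and has at most $\ell$ colors.

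We store each $P\in S(z)$ as an index $\theta$, which has $O(1)$ possible values, and a list of the at most $\Lambda$ colors in which $P$ differs from $[\theta]$. For each listed color we store the point of $P\triangle[\theta]$ of that color whose index is farthest from $\theta$. This determines $P$, since $P$ is left-closed. In Case 1 the at most $\lambda$ remaining points can be chosen in at most $(2\lambda+1)^\Lambda$ ways. So $S(z)$ has $O(|N(z)|^\ell)$ members, and we can enumerate them directly.

**Lemma 3.** If a $D$-clustering exists, then every $S(z)$ contains some $P_i$.

**Proof.** In Case 1, let $I$ be the set of indices in $I(\theta)$ whose clusters are not large. Take $i$ from Lemma 2(b), or take any $i\in I(\theta)$ if $I$ is empty. Apart from at most $\ell$ colors, all points of $P_i\triangle[\theta]$ belong to large clusters of $I(\theta)$. So $P_i\in S(z)$.

In Case 2, the sets $I(\theta_r)$ are all equal. By Lemma 2(b), each $r$ has an index $i_r$ in this set such that all colors of $P_{i_r}\triangle[\theta_r]$ occur in $\mathcal C_{i_r}$. If $i_r=i_{r'}$ with $r<r'$, then all colors of $[\theta_{r'}]\setminus[\theta_r]$ occur in one cluster. This is impossible, since a cluster has at most $2\ell-1$ points. So the $q$ indices are distinct, and some $\mathcal C_{i_r}$ is not large. Then $P_{i_r}\in S(z)$. □

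Let $z_1$ be the leftmost position, and let $z_{r+1}$ be the first occupied position greater than $z_r+4D$. Let $z_s$ be the last position so defined. Put $S_0=\{[0]\}$, $S_r=S(z_r)$ for $1\le r\le s$, and $S_{s+1}=\{[n]\}$.

The sets $N(z_r)$ are disjoint, so $\sum_r|S_r|=O(n^\ell)$. If $P\in S_r$ and $P'\in S_{r+1}$, then $P\subseteq P'$. Since $z_{r+1}\le z_r+5D$, all these sets $P'\setminus P$ lie in one range of $R=9D+1$ consecutive positions. By Lemma 3, a $D$-clustering exists iff we can choose one set from each family so that all consecutive differences have $D$-clusterings. (The empty set has the empty clustering.)

Testing all pairs $(P,P')$ would square the running time. To avoid this we first reduce each test to $O(1)$ colors.

Fix $r$ and the stored indices $\theta,\theta'$ of $P,P'$. Let $Z_0=[\theta']\setminus[\theta]$. At each position take the $2\Lambda+2\ell(R+1)$ most frequent colors of $Z_0$, or all of them if there are fewer. Let $K$ be the set of all colors taken. A color is *special* if it is in $K$ or is listed for $P$ or $P'$. A *weak clustering* of $Z=P'\setminus P$ is a partition into parts of $\ell$ to $2\ell-1$ points and diameter at most $D$, such that no part repeats a special color.

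**Lemma 4.** $Z$ has a $D$-clustering iff it has a weak clustering. A weak clustering can be turned into a $D$-clustering in $O(|Z|^2)$ time.

**Proof.** A $D$-clustering gives a weak one by Lemma 1. For the converse we repair the non-special colors one at a time.

Let $j$ be such a color. Sort the positions by nondecreasing number of points of color $j$, and process the points of color $j$ in this order. Suppose that the current point $v$ lies in a part $X$ containing an already processed point of color $j$. Let $\nu$ be the number of points of color $j$ at the position of $v$. Fewer than $R\nu$ points of color $j$ have been processed, and their parts contain fewer than $2\ell R\nu$ points.

The sets $Z$ and $Z_0$ agree outside at most $2\Lambda$ listed colors, and $j$ is neither listed nor in $K$. So at least $2\ell(R+1)$ colors each have at least $\nu$ points of $Z$ at the position of $v$. At least $2\ell R$ of these colors are absent from $X$. Hence there is a point $v'$ at the position of $v$ whose color is absent from $X$ and whose part has no processed point of color $j$.

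Exchange $v$ and $v'$. Sizes and diameters do not change, and no other color gains a repetition. The processed points of color $j$, now including $v$, lie in distinct parts. Each exchange is found in $O(|Z|)$ time. □

We use two standard tools.

- Every first-order formula over $(\mathbb Z,+,\le)$ can be converted into an equivalent Boolean combination of linear inequalities and linear congruences with fixed moduli (Presburger's theorem, see [4]).
- For constant $d$, a range tree on $N$ points of $\mathbb Z^d$ is built in $O(N\log^dN)$ time. It finds a point in a query box, if there is one, in $O(\log^dN)$ time [2].

**Lemma 5.** Given $A\subseteq S_r$, we can find for every $P'\in S_{r+1}$ a set $P\in A$ such that $P'\setminus P$ has a $D$-clustering, if there is one. The total time over all $r$ is $n^\ell\log^{O(1)}n$.

**Proof.** We handle separately each of the $O(1)$ choices of $\theta$, $\theta'$ and the lengths of the two lists.

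Describe $P$ by a vector $\alpha$ of $O(1)$ integers. For each listed color it gives the name of the color and two numbers for each of the $R$ positions: the count of that color in $Z_0$, and its count in $P$ minus its count in $[\theta]$. Describe $P'$ in the same way by a vector $\beta$. Append to $\beta$ the names of the colors in $K$, their counts in $Z_0$ at each position, and the total count of $Z_0$ at each position.

By comparing names, adding and subtracting, we get from $\alpha$ and $\beta$ the number of points of $Z$ at each position for each special color, and for all non-special colors together. If we do not distinguish the non-special colors, a part of a weak clustering has one of $O(1)$ types. A weak clustering exists iff there are nonnegative integer multiplicities of the types that use exactly these numbers of points. By Lemma 4, our test is therefore a first-order formula in $\alpha,\beta$ over $(\mathbb Z,+,\le)$. It depends only on $\ell$, $D$ and the lengths of the lists and of $K$.

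Eliminate the quantifiers and pass to disjunctive normal form. Negations can be removed. Each atom then has the form

$$f(\alpha)\le g(\beta)\qquad\text{or}\qquad f(\alpha)\bmod\mu=g(\beta)\bmod\mu,$$

with $f,g$ affine. For each conjunction, store the members of $A$ in a range tree whose coordinates are the left-hand sides of its atoms. Each $P'$ needs one box query per conjunction. Over all $r$ there are $O(n^\ell)$ stored points and queries, and the sets $Z_0$ have total size $O(n)$. □

**Algorithm 1** find D-clustering $(C,\ell,D)$

```
construct S_0, S_1, ..., S_{s+1}
A_0 = S_0
for r = 0 to s do
   A_{r+1} = { P' ∈ S_{r+1} : P' \ P has a D-clustering
                              for some P ∈ A_r }        // Lemma 5 //
   record one such P for each P' ∈ A_{r+1}
end for
if A_{s+1} is empty then return "no D-clustering"
follow the records from C back to the empty set
return the union of D-clusterings of the differences
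```

In the last line we obtain the multiplicities of the types from an integer program with $O(1)$ variables [9], and then apply Lemma 4. This takes $O(n^2)$ time in total.

Finally consider arbitrary positions, and let $\mathrm{OPT}$ be the optimal cost. Lemma 1 decides whether a clustering exists and whether $\mathrm{OPT}=0$. Otherwise let $D=\lceil1/\varepsilon\rceil$. For a guess $\Delta>0$, replace each position $x$ by $\lfloor Dx/\Delta\rfloor$ and run Algorithm 1. It succeeds if $\Delta\ge\mathrm{OPT}$. Whenever it succeeds, its output has true cost at most $(D+1)\Delta/D\le(1+\varepsilon)\Delta$.

The value $\mathrm{OPT}$ is one of the $O(n^2)$ distances between points. Binary search among the positive distances finds a successful guess $\Delta$ that is the smallest one or whose predecessor fails. In both cases $\Delta\le\mathrm{OPT}$. We have proved the following.

**Theorem 1.** Fix $\ell\ge2$ and $\varepsilon>0$. For $n$ points on the line with any number of colors, one can find an ℓ-diversity clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$, or report that no clustering exists, in $O(n^\ell\log^cn)$ time. Here $c$ and the hidden constant depend only on $\ell$ and $\varepsilon$.

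## 3 Our lower bound

In our instances $m=\ell+1$ and every cluster misses exactly one color. The number of clusters so far that miss color $j$ serves as a counter. We first show how to impose conditions on these counters, and then use the conditions to evaluate a formula.

For an integer vector $h$ indexed by the colors, let

$$u(h)=\sum_i h_i,\qquad p_j(h)=u(h)-h_j .$$

If we take $h_i\ge0$ clusters missing color $i$, for each $i$, then we use exactly $p_j(h)$ points of color $j$.

Two colors are called *clocks*, and two other colors are called $f$ and $g$. A *program* is a sequence of *checkpoints* $t=1,\dots,T$. Checkpoint $t$ gives a nonempty finite interval $J_{t,j}$ of integers to some of the non-clock colors $j$. It *pins* $j$ if $J_{t,j}=\{0\}$, and it must pin at least two colors. For each $t<T$, the program also declares some non-clock colors other than $f,g$ to be *kept* from $t$ to $t+1$.

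A *run* is a sequence of integer vectors $h(1),\dots,h(T)$, zero on the clocks, such that

- $p_j(h(t))\in J_{t,j}$ whenever $J_{t,j}$ is given, and
- $h_j(t)\le h_j(t+1)$ whenever $j$ is kept from $t$ to $t+1$.

Entries may be negative. The *size* of the run is $\max_t\sum_j|h_j(t)|$.

**Lemma 6.** Given a program and an integer $B\ge1$ with all $J_{t,j}\subseteq[-B,B]$, we can construct in $O(m^2BT)$ time a set of $n=O(m^2BT)$ points at integer positions with the following properties.

(a) An ℓ-diversity clustering exists, each such clustering has exactly $n/\ell$ clusters, and every position has fewer than $\ell$ colors.

(b) If there is a clustering of cost 1, then the program has a run.

(c) If the program has a run of size at most $B$, then there is a clustering of cost 1.

**Proof.** For non-clock colors $j$, let $J_{0,j}=J_{T+1,j}=\{0\}$, and let $J_{t,j}=[-B,B]$ wherever no interval is given. Nothing is kept from $0$ to $1$ or from $T$ to $T+1$.

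Let $H(0)=0$. For $0\le t\le T$ and $s\in\{2t,2t+1\}$, obtain $H(s+1)$ from $H(s)$ by adding $2B$ to each non-clock color that is not kept from $t$ to $t+1$. Put $N_j(s)=p_j(H(s))$. Both $f$ and $g$ are increased in every step, so

$$N_j(s+1)\ge N_j(s)+2B\quad\text{for every color } j. \tag{1}$$

The positions are $0,1,\dots,2T+2$. We specify the number $A_j(s)$ of points of color $j$ at positions at most $s$. Let $A_j(-1)=0$ and $A_j(2T+2)=N_j(2T+2)$. For a non-clock color and $0\le t\le T+1$, let

$$A_j(2t-1)=N_j(2t)+\min J_{t,j},\qquad A_j(2t)=N_j(2t)+\max J_{t,j}.$$

For a clock and $0\le t\le T$, let $A_j(2t)=A_j(2t+1)=N_j(2t+1)$. By (1) each $A_j$ is nondecreasing. Writing $H^*=H(2T+2)$, we have $n=\sum_jp_j(H^*)=\ell\,u(H^*)=O(m^2BT)$.

(a) We get a clustering by taking $H^*_j$ clusters missing $j$, for each $j$. Each clock has $u(H^*)=n/\ell$ points. So every clustering has exactly $n/\ell$ clusters, and each cluster misses exactly one color, which is not a clock. An odd position lacks both clocks, and an even position lacks at least two pinned colors. So each position has at most $m-2=\ell-1$ colors.

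(b) Let $G_j(2t)$ be the number of clusters that miss $j$ and have a point to the left of $2t$. The clusters having a point to the left of $2t$ cover all points at positions below $2t$, and none above $2t$. So $A_j(2t-1)\le p_j(G(2t))\le A_j(2t)$. Hence $h(t)=G(2t)-H(2t)$ satisfies the interval conditions, and it is zero on the clocks. If $j$ is kept from $t$ to $t+1$, then $H_j(2t)=H_j(2t+2)$ and $G_j(2t)\le G_j(2t+2)$. So $h$ is a run.

(c) Put $h(0)=h(T+1)=0$. Obtain $h'(t)$ from $h(t)$ by changing the entry of $f$ so that $u(h'(t))=0$. All entries of $h(t)$ and $h'(t)$, and all their values $p_j$, lie in $[-B,B]$. Define

$$G(2t)=H(2t)+h(t),\qquad G(2t+1)=H(2t+1)+h'(t).$$

Each $G_j$ is nondecreasing. Indeed, in each step either $j$ is a clock, or $j$ is kept, or $H_j$ grows by $2B$. We claim that

$$A_j(s-1)\le p_j(G(s))\le A_j(s). \tag{2}$$

This is immediate for $s=0$ and $s=2T+2$. For even $s$ and a non-clock color it is the interval condition. For $s=2t+1$ and a clock, $p_j(h'(t))=0$ and both inequalities are equalities. In the remaining cases, (1) gives $A_j(s-1)\le N_j(s)-B$ and $A_j(s)\ge N_j(s)+B$, which suffices.

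For each $s\le 2T+1$ and each $j$, take the points of color $j$ whose ranks within that color are in $(p_j(G(s)),\,p_j(G(s+1))]$. By (2) they lie at positions $s$ and $s+1$. They exactly fill $G_i(s+1)-G_i(s)$ clusters missing $i$, for each $i$. Over all $s$ this is a clustering of cost 1. □

Let $\varphi$ be a CNF formula of length $|\varphi|$ with $k$ blocks of $L$ variables, and let $e=\lceil\log_2(k+8)\rceil$. Bit $i$ of an integer $x$ is $\lfloor x/2^i\rfloor\bmod2$. We represent block $j$ by the bits $e,\dots,e+L-1$ of an integer $x_j$. The next lemma evaluates $\varphi$ with a single working variable $y$.

**Lemma 7.** We can construct a list of $O(|\varphi|(L+e))$ instructions of the forms

$$y\leftarrow y\pm x_j+\kappa,\qquad y\leftarrow2y,\qquad y\leftarrow\lfloor y/2\rfloor,\qquad y\leftarrow1,\qquad\text{check } y=0,$$

with integer constants $\kappa$, such that for any integers $x_1,\dots,x_k$ all checks succeed iff their bits satisfy $\varphi$. The constants are $O(2^{L+e})$ in absolute value. So are all computed values if $0\le x_j<2^{L+e}$ for all $j$.

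**Proof.** For each clause we set $y\leftarrow1$. For each of its literals we replace $y$ by $y\xi$, where $\xi=1$ if the literal is false and $\xi=0$ otherwise. Then we check $y=0$.

Consider a literal on bit $i$ of $x_j$. Let $x=x_j$ if the literal is negative, and $x=x_j+2^i$ if it is positive. Then $\xi$ is bit $i$ of $x$. Write $x=2^{i+1}\omega+\rho$ with $0\le\rho<2^{i+1}$, and let $y\in\{0,1\}$.

Doubling $i$ times, adding $x$ and halving $i+1$ times turns $y$ into $\omega+y\xi$. Doubling $i+1$ times and adding $2^{i+1}-1-x$ then gives $2^{i+1}y\xi+(2^{i+1}-1-\rho)$. Halving $i+1$ times gives $y\xi$. □

**Lemma 8.** We can construct a program with $m=k+11$ colors and $T=O(|\varphi|(L+e))$ checkpoints, and a bound $B=O(m2^{L+e})$ on its intervals, with the following properties. If the program has a run, then $\varphi$ is satisfiable. If $\varphi$ is satisfiable, then the program has a run of size at most $B$.

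**Proof.** Besides the two clocks there are *data colors* $0,1,\dots,k$ and eight *work colors* $a,\bar a,b,\bar b,d,d',f,g$. We describe the program and at the same time derive what every run must satisfy.

*Storing the data.* The data colors are always kept. The first and the last checkpoint pin color 0 and all work colors. There these nine entries all equal $u(h)$, which gives

$$8h_0+h_1+\dots+h_k=0. \tag{3}$$

The data entries never decrease, and (3) has positive coefficients and holds at both ends. So the data entries are constant and (3) holds throughout.

For a non-clock color $j$ put $v_j=h_j-h_0$. Thus $v_0=0$, and $x_j=v_j$ is a constant for $1\le j\le k$. Let $w$ be the sum of $v_j$ over the eight work colors. By (3) we have $u(h)-h_0=w$, so

$$p_j(h)=w-v_j. \tag{4}$$

*Two kinds of checkpoints.* Write $\sigma=v_a+v_{\bar a}+v_b+v_{\bar b}$. Below, $i$, $j$ and $\gamma$ are non-clock colors other than $f$ and $g$, and $i\ne j$.

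- $\mathrm{EQ}(i,j)$ pins $i$ and $j$. By (4) it forces $v_i=v_j$.
- $\mathrm{SUM}(\gamma,J)$ pins $\gamma$ and $f$, and gives $g$ the interval $J$. By (4) it forces $v_f=v_\gamma$, and hence $\sigma+v_d+v_{d'}+v_\gamma\in J$.

Conversely, if the forced condition holds, we can satisfy the checkpoint by choosing $v_f$ and $v_g$. For EQ, take $v_f=0$ and choose $v_g$ so that $w=v_i$. For SUM, take $v_f=v_\gamma$ and $v_g=-(\sigma+v_d+v_{d'})$.

*Tests.* A *test* $(\alpha,\beta,\gamma,J)$ is the condition $\sigma+v_\alpha+v_\beta+v_\gamma\in J$. Each of $\alpha,\beta,\gamma$ is a data color or one of $a,\bar a,b,\bar b$, and repetitions are allowed. The *lower half* of the test consists of the three checkpoints

$$\mathrm{SUM}(\gamma,J),\quad \mathrm{EQ}(d,\alpha),\quad \mathrm{EQ}(d',\beta).$$

Its *upper half* consists of the same checkpoints in reverse order. The colors $d,d'$ are kept inside each half and nowhere else.

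A *stage* for a list of tests consists of all their lower halves followed by all their upper halves. The colors $a,\bar a,b,\bar b$ are kept throughout the stage. So the quantity $\sigma+v_\alpha+v_\beta+v_\gamma$ of each test never decreases during the stage.

In a lower half, the values of $v_d,v_{d'}$ at the SUM checkpoint are at most the values of $v_\alpha,v_\beta$ at the end of the half. So the quantity is at least $\min J$ at the end of the lower half. Symmetrically, it is at most $\max J$ at the start of the upper half. Therefore all tests of the stage hold simultaneously at the end of its last lower half. We call this checkpoint the *middle* of the stage.

*Instructions.* Between the first and the last checkpoint we place one stage for each instruction of Lemma 7. Every stage has the tests $(a,\bar a,0,\{0\})$ and $(b,\bar b,0,\{0\})$. Adding them gives $3\sigma=0$. So at the middle we have $\sigma=0$, $v_{\bar a}=-v_a$ and $v_{\bar b}=-v_b$.

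In an odd-numbered stage, $v_a$ is the value of $y$ before the instruction and $v_b$ is its value afterwards. The following additional tests say exactly that the instruction is carried out.

| instruction | additional tests |
|---|---|
| $y\leftarrow y+x_j+\kappa$ | $(a,\bar b,j,\{-\kappa\})$ |
| $y\leftarrow y-x_j+\kappa$ | $(\bar a,b,j,\{\kappa\})$ |
| $y\leftarrow 2y$ | $(a,a,\bar b,\{0\})$ |
| $y\leftarrow\lfloor y/2\rfloor$ | $(a,\bar b,\bar b,\{0,1\})$ |
| $y\leftarrow1$ | $(b,0,0,\{1\})$ |
| check $y=0$ | $(a,0,0,\{0\})$ and $(b,0,0,\{0\})$ |

From the end of this stage to the start of the next, the only work colors kept are $b$ and $\bar b$. So between the two middles $v_b$ and $v_{\bar b}$ never decrease. Their sum is 0 at both middles, so they are constant. In even-numbered stages the pairs $(a,\bar a)$ and $(b,\bar b)$ exchange roles. Each stage thus receives exactly the result of the previous one. No work color is kept before the first stage or after the last.

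It follows that every run executes the instructions on some integers $x_1,\dots,x_k$ and passes all checks. By Lemma 7, $\varphi$ is satisfiable.

Conversely, encode a satisfying assignment by integers $0\le x_j<2^{L+e}$. Choose the lowest $e$ bits of $x_1$ so that $k+8$ divides $\sum_jx_j$. Put $h_0=-\sum_jx_j/(k+8)$ and $h_j=h_0+x_j$. Then (3) holds, and so does (4).

At the first and last checkpoint let $v_j=0$ for all work colors. In each stage give the two pairs the values $(y,-y)$ before and after the instruction, starting from $y=0$. In each half of a test let $v_d=v_\alpha$ and $v_{d'}=v_\beta$. Choose $v_f,v_g$ at each checkpoint as above. This is a run, and all its entries are $O(2^{L+e})$ in absolute value. □

Now apply Lemma 6 to this program. We obtain an instance with $\ell=k+10$, $m=\ell+1$ and

$$n\le 2^L\,(k+L+|\varphi|)^{O(1)} .$$

It has a clustering of cost 1 iff $\varphi$ is satisfiable. Otherwise its optimal cost is at least 2, because the positions are integers.

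The same instance serves for the other two versions. By Lemma 6(a), every clustering has $n/\ell$ clusters, each of diameter at least 1. So the min-sum optimum equals $n/\ell$ iff cost 1 is possible. A group in the information-loss version has at least $\ell$ colors, so it also has diameter at least 1. It can be split into clusters by Lemma 1, and every cluster is a valid group. So the optimal information loss equals $n$ iff cost 1 is possible.

To get any $m>\ell+1$, add one point of each of the $m$ colors at a single position, at distance more than $n$ from the rest. These points form a cluster of diameter 0. Mixing them with other points exceeds each of the thresholds $1$, $n/\ell$ and $n$.

SETH [8] implies that there is no $\eta>0$ for which CNF formulas with $V$ variables can be decided in $2^{(1-\eta)V}|\varphi|^{O(1)}$ time. Fix $k=\ell-10\ge2$ and $0<\delta\le1$. Take $L=\lceil V/k\rceil$, adding unused variables if necessary. An $O(n^{k-\delta})$ time algorithm for our instances would decide $\varphi$ in $2^{(1-\delta/k)V}|\varphi|^{O(1)}$ time, including the construction. This contradicts SETH.

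Finally, the $k$-clique problem is W[1]-hard [5]. Given a graph, name its vertices by $L$-bit strings with $L$ as small as possible, and use $k$ blocks of variables. For each pair of blocks and each pair of strings that do not name adjacent vertices, add a clause forbidding that choice. The formula is satisfiable iff the graph has a $k$-clique. The resulting clustering instance has polynomial size and $k+11$ colors. We have proved the following.

**Theorem 2.** Consider the following three tasks for points on the line:

1. approximating the min-max version within a ratio less than 2;
2. solving the min-sum version exactly;
3. solving the information-loss version exactly.

Assuming SETH, for any fixed $m>\ell\ge12$ and $\delta>0$, none of them can be done in $O(n^{\ell-10-\delta})$ time. When $m$ and $\ell$ are part of the input, each task is W[1]-hard with parameter $m$, even if $\ell=m-1$.

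## 4 Conclusion

Under SETH, for fixed $m>\ell\ge12$ and any fixed ratio strictly between 1 and 2, the best exponent for approximating min-max ℓ-diversity clustering on the line lies between $\ell-10$ and $\ell$. At ratio 2 it drops to an absolute constant by [10]. For the exact problem with $m=\ell+1\ge13$, Theorem 2 and [1] place the exponent between $m-11$ and $m$, again under SETH.

The constants in Theorem 1 come from quantifier elimination and are large, so the algorithm is not meant for practical use. We do not know whether the exact optimum can be found in $n^{\ell+O(1)}$ time when $m$ is much larger than $\ell$.
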